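\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\text{cost}}
\newcommand{\SC}{\text{SC}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}

\title{\bf Agent-Constrained Truthful Facility Location\\ in Euclidean Spaces of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We study truthful facility location when $n$ agents have private locations in $\R^d$, $k$ facilities must be placed at the reported locations of $k$ different agents, and each agent pays its total distance to the facilities. For $k=1$ and $d\geq 2$, deterministic strategyproof mechanisms are dictatorships, and no lottery over them approximates the social cost within a factor below $2-2/n$. We show that strategyproofness in expectation allows much more. A mechanism has this property whenever it sorts the agents along a random direction and selects their ranks with symmetric, concave probabilities. With triangular probabilities, the approximation ratio is less than $1.44$ for every $d$ and every $k\leq n/2$. For $d\geq n$ we prove a lower bound of $\sqrt2-O(k/n)$, so for fixed $k$ our dimension-free guarantee is within $2\%$ of the best possible. The upper bound holds even against an optimum that may use any point of $\R^d$. It therefore also improves the best known dimension-free ratio for the classical single-facility problem, which was the $1.547$ of the coordinate-wise median.

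\medskip
\noindent
{\bf Keywords:} Mechanism design; Facility location; Random projections.
\end{abstract}

\section{Introduction}\label{sec:intro}

Imagine that you chair an association and have to appoint a few of its members to speak for all of them. You ask the members where they stand, hoping to pick delegates whose views are close to everyone else's. If only one issue is on the table, you can line the members up and pick those in the middle, and nobody gains by lying. With several issues, however, there is no line and no middle member. Taking the median opinion on each issue does not help, as it usually describes a person who does not exist. You could draw the delegates by lot. This keeps everybody honest, but it treats the most eccentric member and the most typical one alike. Can you make good use of the answers without giving anyone a reason to distort them?

This is the {\em agent-constrained} facility location game of \citet{DLV24}, which belongs to the area of approximate mechanism design without money~\citep{PT13}. Their analysis concerns the line, and their mechanisms depend on the left-to-right order of the agents. In this paper we show that, in any dimension, the order along a {\em random} direction can be used instead, provided that the ranks are also chosen at random in a suitable way. The resulting mechanism has a better dimension-free guarantee than the known mechanisms that are free to build anywhere.

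\subsection{Our Model}
An instance $I$ has $n\geq2$ {\em agents} with private locations $x_1,\dots,x_n\in\R^d$, which need not be distinct, and $k\geq1$ {\em facilities}. A feasible {\em solution} is a set $S$ of $k$ agents, each of which hosts one facility at the location it reported. We use the {\em sum-variant} of \citet{DLV24}. If the reports are $y_1,\dots,y_n$, the {\em individual cost} of agent $i$ and the {\em social cost} are
$$\cost_i(S)=\sum_{j\in S}\|x_i-y_j\| \qquad\text{and}\qquad \SC(S)=\sum_i\cost_i(S),$$
where $\|\cdot\|$ is the Euclidean norm.

A {\em mechanism} maps the reports to a possibly random solution. It is {\em strategyproof-in-expectation} if, whatever the others report, each agent minimizes its expected individual cost by reporting its true location. A deterministic mechanism with this property is called {\em strategyproof}. A fixed lottery over deterministic strategyproof mechanisms is called {\em universally strategyproof}. The {\em approximation ratio} of a mechanism $M$ is the smallest $R$ such that, under truthful reports,
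$$\E[\SC(M(I))]\leq R\cdot\min_S\SC(S)\qquad\text{for every instance } I.$$
We also use the {\em unconstrained optimum} $k\cdot\min_{o\in\R^d}\sum_i\|x_i-o\|$, which is a lower bound on the social cost of every feasible solution.

\subsection{Our Contribution}
Our main result is a strategyproof-in-expectation mechanism, called {\sc Triangular}, with approximation ratio less than $1.44$ in every dimension and for every $k\leq n/2$. For one facility, it sorts the agents along a uniformly random direction, draws two independent uniform numbers from $[0,1]$, and selects the agent at the quantile given by their average.

In Section~\ref{sec:deterministic} we show that, for $k=1$ and $d\geq2$, universally strategyproof mechanisms cannot improve on the ratio $2-2/n$ of drawing by lot. In Section~\ref{sec:sp} we prove that {\em every} symmetric and concave choice of rank probabilities along a random direction is strategyproof-in-expectation. In Section~\ref{sec:ratio} we prove the upper bound of $1.44$, and in Section~\ref{sec:lower} a lower bound of $\sqrt2-O(k/n)$ for all strategyproof-in-expectation mechanisms when $d\geq n$.

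The upper bound is proved against the unconstrained optimum, so it also applies to the classical problem in which one facility may be built anywhere. There, the best dimension-free ratio of deterministic strategyproof mechanisms is exactly $\sqrt{6\sqrt3-8}\approx1.547$~\citep{GJ25,Jia26}, and we are not aware of a better randomized bound in the literature. Our result thus separates randomized from deterministic mechanisms in high dimensions. Table~\ref{tab:overview} summarizes the bounds.

\renewcommand{\arraystretch}{1.3}
\begin{table}[t]
\centering
\begin{tabular}{c|ccc}
 & Deterministic & Universally strategyproof & In expectation\\ \hline
agent-constrained & $\infty$ & $2$ & $[\sqrt2,\,1.44]$\\
unconstrained & $1.547^\dagger$ & $\leq1.547^\dagger$ & $\leq1.44$\\ \hline
\end{tabular}
\caption{The best approximation ratio for $k=1$, in the worst case over all $n$ and $d$. Entries marked $\dagger$ follow from \citet{GJ25} and \citet{Jia26}. The upper bound of $2$ is that of the random dictatorship.}
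\label{tab:overview}
\end{table}

For a fixed direction our mechanisms can be manipulated, so the proof of truthfulness has to compare different directions. We rotate the direction through a full turn and track the projection of the selected location. The expected cost of an agent turns out to be proportional to the expected {\em total variation} of this projection, measured relative to the agent's true location. For the median of three agents, a simple argument shows that truthful reporting minimizes the variation, and concavity reduces the general case to this one. For the approximation ratio, we bound the selection probabilities by angles and reduce the analysis to an inequality about a single triangle.

\subsection{Related Work}
For the sum-variant on the line, \citet{DLV24} proved tight bounds of $3/2$ (deterministic) and $10-4\sqrt5$ (randomized) for two facilities, and a deterministic upper bound of $2$ for any $k$. They pointed out that their best randomized mechanism uses probabilities that depend on the reported distances. Our results show that, for one facility and $d\geq2$, such a dependence is necessary for any improvement over drawing by lot. \citet{DKV26} studied a distributed version of the game, also on the line.

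For one facility, agent-constrained mechanisms are also called {\em peaks-only} mechanisms or {\em generalized random dictators}. The uniform random dictatorship has ratio $2-2/n$ in every metric space~\citep{AFPT10}. \citet{Meir19} gave a mechanism for three agents that weakly dominates it. We know of no earlier agent-constrained mechanism for $\R^d$, $d\geq2$, whose ratio was shown to stay bounded away from $2$ as $n$ grows. \citet{Barak26} showed that agent-constrained mechanisms lose a factor of $\sqrt2-O(1/d)$ against the unconstrained optimum, regardless of incentives. Our lower bound uses a similar spherical configuration, but it holds against the best {\em feasible} solution and so requires an incentive argument.

Without the constraint, the coordinate-wise median has ratio $\sqrt2$ in the plane~\citep{GH23} and at most $1.547$ in every dimension~\citep{GJ25}. \citet{Jia26} proved that no deterministic strategyproof mechanism improves the latter guarantee uniformly over $n$ and $d$. The closest work to ours is that of \citet{Barak26}, who applies the coordinate-wise median after a random rotation. That mechanism is universally strategyproof, has ratio $4/\pi$ in the plane, and has ratio between $\sqrt2-O(1/\sqrt d)$ and $1.547$ in $\R^d$. Its output is usually not the location of an agent. We do not improve the unconstrained bounds for the plane.

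Averaging ranks over directions is an established idea in geometry and statistics. It underlies the projection median~\citep{DK09}, which is not strategyproof~\citep{Barak26}, and the integrated rank-weighted depth~\citep{RDL19}. Up to discretization, {\sc Triangular} selects each agent with probability proportional to this depth. Following the swaps in the order of a point set as a direction rotates is the circular sequence technique of \citet{GP80}.

\section{Deterministic Mechanisms for One Facility}\label{sec:deterministic}
We first explain why we need strategyproofness in expectation. The proof is a short application of the standard method of option sets (see, for example, \citealp{BP90}).

\begin{theorem}\label{thm:dictator}
Let $k=1$ and $d\geq2$. Every deterministic strategyproof mechanism always places the facility at the report of one fixed agent. Hence, it has approximation ratio at least $n-1$, and every universally strategyproof mechanism has approximation ratio at least $2-2/n$.
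\end{theorem}

\begin{proof}
Fix the reports of all agents other than $i$, and let $Z$ be the set of these points. Let $O_i$ be the set of facility locations that $i$ can obtain. By strategyproofness, the outcome for a report $y$ is a point of $O_i$ nearest to $y$. In particular, $O_i$ is closed. If $y\notin O_i$, this nearest point is not $y$, so it lies in $Z$. Letting $y$ approach the boundary of $O_i$ from outside, we see that the boundary is contained in $Z$. Since $\R^d\setminus Z$ is connected, either $O_i\subseteq Z$ or $O_i=\R^d$. In the latter case, call $i$ {\em decisive} for the given reports of the others.

Take a profile of distinct reports and let $i$ be the selected agent; it is decisive. We claim that $i$ remains decisive when any other agent $j$ changes its report from $y_j$ to some $y_j'$. Let $i$ report a point $y$ that is farther from $y_j$ than $y_j'$ and all other reports. The outcome is $y\neq y_j$, so $j$ is not decisive, and $O_j$ consists of reports of agents other than $j$. The point $y$ is both a nearest point of $O_j$ to $y_j$ and the unique farthest report, so $O_j=\{y\}$. The outcome is therefore still $y$ when $j$ reports $y'_j$, which proves the claim. Changing the reports one at a time shows that $i$ is always decisive.

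Now put agent $i$ at distance $1$ from a common location of the other agents. Selecting $i$ costs $n-1$, and selecting anyone else costs $1$. In a lottery over dictatorships some agent is the dictator with probability at least $1/n$, which gives a ratio of at least $\frac{n-1}{n}+1-\frac1n=2-\frac2n$.
\end{proof}

\section{Strategyproof Mechanisms from Random Projections}\label{sec:sp}
Consider weights $\omega_1,\dots,\omega_n\in[0,1]$ with sum $k$. The mechanism {\sc Projected-Rank}$(\omega)$ works as follows.
\begin{enumerate}
\item Draw a standard Gaussian vector $u\in\R^d$. Rank the agents in increasing order of $\langle u,y_i\rangle$, breaking ties uniformly at random.
\item Independently, draw a set of $k$ ranks that contains each rank $s$ with probability $\omega_s$. Select the agents with these ranks.
\end{enumerate}
The second step can be implemented by systematic sampling~\citep{Madow49}. Split $[0,k)$ into consecutive half-open intervals of lengths $\omega_1,\dots,\omega_n$, draw $\xi$ uniformly from $[0,1)$, and take the intervals containing $\xi,\xi+1,\dots,\xi+k-1$. These intervals are distinct because $\omega_s\leq1$.

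We call $\omega$ {\em symmetric} if $\omega_s=\omega_{n+1-s}$ for all $s$, and {\em concave} if $\omega_{s+1}-\omega_s$ is non-increasing in $s$. To show that these two properties imply truthfulness, we need two lemmas about functions on the circle $\R/2\pi\mathbb{Z}$.

A {\em sinusoid} is a function $a(\theta)=A\cos\theta+B\sin\theta$. It satisfies $a(\theta+\pi)=-a(\theta)$. Two different sinusoids agree at exactly two points, which are antipodal, and they cross there. For a continuous, piecewise smooth function $h$, let $\TV(h)=\int_0^{2\pi}|h'(\theta)|\,d\theta$ be its total variation.

\begin{lemma}\label{lem:three}
For any sinusoids $a$, $b$ and $g$, the pointwise median satisfies
$$\TV(\med(a,b,g))\geq\TV(\med(a,b,0)).$$
\end{lemma}

\begin{proof}
Let $H=\max_\theta\min\{a(\theta),b(\theta)\}$. Since $a$ and $b$ agree at two antipodal points, $H\geq0$. The function $\med(a,b,g)$ is at least $\min\{a,b\}$, so it is at least $H$ at some point. It is then at most $-H$ at the antipodal point, and hence its total variation is at least $4H$.

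Let $h=\max\{0,\min\{a,b\}\}$. For each $s\in(0,H)$, the set $\{h>s\}=\{a>s\}\cap\{b>s\}$ is the intersection of two arcs shorter than $\pi$, so it is a single arc. Thus $h$ rises once from $0$ to $H$ and falls back, and $\TV(h)=2H$. Since $\med(a,b,0)(\theta)=h(\theta)-h(\theta+\pi)$, we get $\TV(\med(a,b,0))\leq4H$.
\end{proof}

We next express any symmetric concave weighting of ranks through medians of three.

\begin{lemma}\label{lem:levels}
Let $\omega$ be symmetric and concave, and fix sinusoids $a_1,\dots,a_{n-1}$. For a sinusoid $g$, let $L_s(\theta)$ be the $s$-th smallest of $a_1(\theta),\dots,a_{n-1}(\theta),g(\theta)$, and let $V(g)=\sum_s\omega_s\TV(L_s)$. Then $V(g)\geq V(0)$.
\end{lemma}

\begin{proof}
For all but finitely many $\theta$, different sinusoids in the list have different values. At such a $\theta$, a small perturbation of the coefficients changes each $L_s'(\theta)$ only slightly. By dominated convergence, $V$ is continuous in the coefficients of all the sinusoids. We may thus assume that the $a_i$ differ from each other, from $g$ and from $0$, and that no three of them agree at any point.

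Let $c_s=\omega_{s+1}-\omega_s$ for $1\leq s\leq n-1$. This sequence is non-increasing, and $c_{n-s}=-c_s$. Let $s_i(\theta)$ be the rank of $a_i(\theta)$ among $a_1(\theta),\dots,a_{n-1}(\theta)$, so that $s_i(\theta+\pi)=n-s_i(\theta)$ away from crossings. At one of their crossings, $a_i$ and $a_j$ exchange some ranks $s$ and $s+1$. At the other, they exchange the ranks $n-s-1$ and $n-s$. Define
$$w_{ij}=w_{ji}=\frac{c_s-c_{s+1}}2=\frac{c_{n-s-1}-c_{n-s}}{2}\geq0.$$
These numbers do not depend on $g$. We claim that, away from crossings,
\begin{equation}\label{eq:pairs}
c_{s_i(\theta)}=\sum_{j\neq i}w_{ij}\cdot\sign\big(a_j(\theta)-a_i(\theta)\big).
\end{equation}
Indeed, both sides are piecewise constant. Both decrease by $2w_{ij}$ when $a_j$ passes below $a_i$, and both increase by $2w_{ij}$ when $a_j$ passes above $a_i$. So their difference is constant. Both sides change sign under $\theta\mapsto\theta+\pi$, so the constant is $0$.

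Now insert $g$ into the order. The weight of $a_i$ is $\omega_{s_i}$ if $a_i<g$, and $\omega_{s_i}+c_{s_i}$ if $a_i>g$. The weight of $g$ is $\omega_1+\sum_{i:a_i<g}c_{s_i}$. Therefore, for almost every $\theta$,
$$\sum_s\omega_s|L_s'|=\sum_i\omega_{s_i}|a_i'|+\omega_1|g'|+\sum_ic_{s_i}\big|\max\{a_i,g\}'\big|.$$
Substitute \eqref{eq:pairs} into the last sum. A pair with $a_i(\theta)<a_j(\theta)$ contributes $w_{ij}$ times
$$\big|\max\{a_i,g\}'\big|-\big|\max\{a_j,g\}'\big|=\big|\med(a_i,a_j,g)'\big|-\big|\max\{a_i,a_j\}'\big|,$$
as one sees by considering the three possible positions of $g(\theta)$. Integrating over $\theta$ gives
$$V(g)=K+\omega_1\TV(g)+\sum_{i<j}w_{ij}\TV(\med(a_i,a_j,g)),$$
where $K$ does not depend on $g$. By Lemma~\ref{lem:three}, every term is minimized by $g=0$.
\end{proof}

It remains to connect total variation with Euclidean distance.

\begin{theorem}\label{thm:sp}
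For any $d$, any $k\leq n$, and any symmetric and concave $\omega$, the mechanism {\sc Projected-Rank}$(\omega)$ is strategyproof-in-expectation.
\end{theorem}

\begin{proof}
Consider an agent, say agent $n$, with true location $z$, and let $y_1,\dots,y_n$ be the reports. Let $Y_s(u)$ be the reported location with rank $s$ in direction $u$. Almost surely only identical reports are tied, so $Y_s(u)$ does not depend on the tie-breaking. The expected cost of the agent is $\sum_s\omega_s\E\|Y_s(u)-z\|$.

Let $u$ and $v$ be independent standard Gaussian vectors, and set
$$u_\theta=u\cos\theta+v\sin\theta,\qquad u'_\theta=-u\sin\theta+v\cos\theta.$$
Define the sinusoids $a_i(\theta)=\langle u_\theta,y_i-z\rangle$ for $i<n$, and $g(\theta)=\langle u_\theta,y_n-z\rangle$. Subtracting $\langle u_\theta,z\rangle$ from all projections does not change their order. So, in the notation of Lemma~\ref{lem:levels}, for each fixed $\theta$ we almost surely have
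$$L_s'(\theta)=\langle u_\theta',Y_s(u_\theta)-z\rangle.$$
The vectors $u_\theta$ and $u'_\theta$ are again independent standard Gaussians. Conditioning on $u_\theta$ yields
$$\E|L_s'(\theta)|=\sqrt{2/\pi}\cdot\E\|Y_s(u)-z\|.$$
Integrating over $\theta$ and summing over $s$, we obtain
$$\sum_s\omega_s\E\|Y_s(u)-z\|=\frac{\E[V(g)]}{2\sqrt{2\pi}}.$$
The sinusoids $a_1,\dots,a_{n-1}$ do not depend on the report $y_n$, and the truthful report gives $g=0$. By Lemma~\ref{lem:levels}, this minimizes $V(g)$ for every $u$ and $v$.
\end{proof}

\section{The Approximation Ratio of the Triangular Mechanism}\label{sec:ratio}
For $k\leq n/2$, the {\sc Triangular} mechanism is {\sc Projected-Rank}$(\omega)$ with
$$\omega_s=k\int_{(s-1)/n}^{s/n}4\min\{q,1-q\}\,dq.$$
These weights sum to $k$ and are at most $2k/n\leq1$. They inherit symmetry and concavity from the integrand, so the mechanism is strategyproof-in-expectation by Theorem~\ref{thm:sp}.

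Fix an instance, and choose the origin to be a minimizer of $f(x)=\frac1n\sum_j\|x-x_j\|$. For $x_i\neq0$, let $\alpha_{ij}\in[0,\pi]$ be the angle at $x_i$ between the directions to $0$ and to $x_j$. If $x_j=x_i$, which includes the case $j=i$, set $\alpha_{ij}=\pi/2$. We first bound the selection probabilities by these angles.

\begin{lemma}\label{lem:prob}
An agent $i$ with $x_i\neq0$ is selected with probability at most $\frac{4k}{\pi n^2}\sum_j\alpha_{ij}$.
\end{lemma}

\begin{proof}
We have $\omega_s\leq\frac{4k}{n^2}\big(\frac12+\min\{s-1,n-s\}\big)$. Let $N$ be the number of agents ranked after $i$ if $\langle u,x_i\rangle>0$, and the number ranked before $i$ otherwise. Then $i$ is selected with probability at most $\frac{4k}{n^2}\big(\frac12+\E[N]\big)$.

An agent $j$ with $x_j\neq x_i$ is counted in $N$ when $\langle u,-x_i\rangle$ and $\langle u,x_j-x_i\rangle$ have opposite signs. A random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$~\citep{GW95}, so this happens with probability $\alpha_{ij}/\pi$. An agent $j\neq i$ with $x_j=x_i$ is counted with probability $1/2=\alpha_{ij}/\pi$. The remaining term $1/2$ equals $\alpha_{ii}/\pi$.
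\end{proof}

The next lemma bounds the contribution of a pair of agents. Its right-hand side is chosen so that it simplifies when summed over all pairs. The proof is elementary, and only the statement is used afterwards.

\begin{lemma}\label{lem:triangle}
Let $m=0.725$ and $\kappa=0.55$. Consider a non-degenerate triangle with vertices $0,x,x'$, and with angles $\alpha$ at $x$ and $\alpha'$ at $x'$. Let $r=\|x\|$, $r'=\|x'\|$ and $\Gamma=r+r'-\|x-x'\|$, and let $\rho$ be the cosine of the angle at $0$. Then, for all $B,B'\geq0$,
\begin{equation}\label{eq:triangle}
m\,(rB\alpha+r'B'\alpha')\leq(B+B')\Gamma+(1+\rho)\Big(r\big(B-\tfrac12\big)^2+r'\big(B'-\tfrac12\big)^2\Big)-\kappa\rho\,\frac{rr'}{r+r'}.
\end{equation}
\end{lemma}

\begin{proof}
Assume that $r\leq r'$, and write $\alpha=\sigma+\eta$ and $\alpha'=\sigma-\eta$ with $0\leq\eta<\sigma<\pi/2$. Let $C=\cos\sigma$ and $t=\cot\sigma$. By the law of sines,
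$$D:=\frac{\|x-x'\|}{r+r'}=\frac{C}{\cos\eta},\qquad \tau:=\frac{r'-r}{r+r'}=\frac{\tan\eta}{\tan\sigma},\qquad\text{so that}\qquad D^2=C^2+\tau^2(1-C^2).$$
Define
$$\gamma(s)=\frac s2\cot\frac s2,\qquad p(s)=m\Big(\frac s2+t\,\gamma(s)\Big).$$
The angle at $0$ is $\pi-2\sigma$. If $\varrho$ is the inradius, then $\Gamma=2\varrho/t$ and $r=\varrho\,(1/t+\cot(\alpha/2))$. Hence $mr\alpha=\Gamma p(\alpha)$, and likewise $mr'\alpha'=\Gamma p(\alpha')$. Also, $\Gamma(r+r')(1+D)=2rr'(1+\rho)$ and $\rho/(1+\rho)=(1-t^2)/2$. So the left-hand side of \eqref{eq:triangle} minus its right-hand side, divided by $\Gamma$, equals
$$B\big(p(\alpha)-1\big)+B'\big(p(\alpha')-1\big)-(1+D)\bigg(\frac{(B-\frac12)^2}{1+\tau}+\frac{(B'-\frac12)^2}{1-\tau}\bigg)+\frac\kappa4(1-t^2)(1+D).$$
Suppose that $\mu$ and $\nu$ satisfy
\begin{equation}\label{eq:munu}
p(\sigma+\eta)-1\leq\mu+\nu,\qquad p(\sigma-\eta)-1\leq\mu-\nu.
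\end{equation}
Since $B,B'\geq0$, we may substitute these bounds and then maximize over all real $B$ and $B'$. The result is
$$F=\mu+\frac{\mu^2+2\tau\mu\nu+\nu^2}{2(1+D)}+\frac\kappa4(1-t^2)(1+D).$$
It suffices to find $\mu$ and $\nu$ that satisfy \eqref{eq:munu} and make $F\leq0$.

In the series $\gamma(s)=1-s^2/12-s^4/720-\cdots$, all non-constant terms are negative. Thus, on $[0,\pi]$, we have $\gamma(s)\leq1-s^2/12$, $\gamma'(s)\leq-s/6$ and $\gamma''(s)\leq-1/6$. In particular, $\sigma t=\gamma(2\sigma)\leq1-\sigma^2/3$. Put
$$\mu_0=p(\sigma)-1=\frac{m\sigma}{2(1-C)}-1,\qquad p_1=p'(\sigma)=\frac{m(1-\sigma t)}{2(1-C)}.$$
Then $\mu_0\geq-1$ and
\begin{equation}\label{eq:p1}
\frac m3\leq p_1\leq m\Big(\frac12-\frac{\sigma t}6\Big).
\end{equation}
For $c\geq2$, the function $s+s^2/c$ is increasing on $[-1,\infty)$. We use this below whenever we replace $\mu_0$ by an upper bound.

\medskip
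\noindent{\bf Case 1: $\sigma\leq\pi/4$.}
Here $t\geq1$. Let $e=mt\eta^2/12$. By Taylor's theorem, \eqref{eq:munu} holds with $\mu=\mu_0-e$ and $\nu=p_1\eta$. We first show that
$$F\leq F_0:=\mu_0+\frac{\mu_0^2}{2(1+C)}+\frac\kappa4(1-t^2)(1+C).$$
We have $t\eta\leq\tau\leq\eta/\sigma$. The function $1/\sigma-\cot\sigma$ is increasing, so $1/\sigma\leq t+0.274$. Together with \eqref{eq:p1}, these facts give
$$0\leq\tau\nu-e\leq m\eta^2\,(t/4+0.137).$$
Moreover, $p(\sigma)\leq m(t+\sigma/2-\sigma^2/12)\leq m(t+0.342)$, which implies $\mu\leq\mu_0\leq m(t-1)$. Using also $\nu\leq m\eta/2$, we get
$$\mu^2+2\tau\mu\nu+\nu^2\leq\mu_0^2+2\mu(\tau\nu-e)+\nu^2\leq\mu_0^2+2m^2\eta^2\Big((t-1)\big(\tfrac t4+0.137\big)+\tfrac18\Big).$$
Since $D\geq C+C\eta^2/2$, it follows that
$$(1+C)(F-F_0)\leq\eta^2\Big(\frac{m^2}4t(t-1)+0.137\,m^2t-\frac{(1+C)m}{12}\,t-\frac\kappa8(t^2-1)C(1+C)\Big).$$
Now $0.137\,m^2<0.1<(1+C)m/12$. In addition, $m^2<\kappa$ and
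$$(t^2-1)C(1+C)\geq2(t^2-1)C^2=\frac{2t^2(t^2-1)}{1+t^2}\geq2t(t-1).$$
Hence $F\leq F_0$.

To bound $F_0$, let $w=2\sin(\sigma/2)$, so that $w^2=2(1-C)$ and
$$w^2F_0=w^2\mu_0+\frac{w^2\mu_0^2}{4-w^2}+\frac\kappa2\Big(-1+2w^2-\frac{w^4}2\Big).$$
The ratio $\sigma/w$ is increasing in $\sigma$. Its value at $\pi/4$ gives $m\sigma\leq0.744\,w$, that is, $w\mu_0\leq0.744-w$. We also have $1/(4-w^2)\leq0.293$, and $w^4\geq0.72\,w^2-0.1296$ because $(w^2-0.36)^2\geq0$. Therefore,
\begin{align*}
w^2F_0&\leq w(0.744-w)+0.293\,(0.744-w)^2+0.275\,(-0.9352+1.64\,w^2)\\
&\leq-0.0949+0.3081\,w-0.256\,w^2.
\end{align*}
The last polynomial has negative discriminant, so $F_0<0$.

\medskip
\noindent{\bf Case 2: $\sigma\geq\pi/4$.}
Let $y=1-t^2\in[0,1]$ and $J=p_1\sigma$. Since $p$ is concave, \eqref{eq:munu} holds with $\mu=\mu_0$ and $\nu=p_1\eta\in[0,J]$. The function $\arccos$ is concave on $[0,1]$, so $\sigma\leq\pi/4+1-\sqrt2\,C$, and
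$$(1-C^2)\,p(\sigma)\leq\frac m2(1+C)\Big(\frac\pi4+1-\sqrt2\,C\Big)\leq0.696\,(1-C^2)+0.277\,C^2.$$
In the last inequality, the difference of the two sides is at least $0.04879-0.13456\,C+0.09365\,C^2$, which has negative discriminant. Dividing by $1-C^2$ gives
\begin{equation}\label{eq:mu0}
\mu_0\leq-0.027-0.277\,y.
\end{equation}

As $D$ is a convex function of $\tau\in[0,1]$, we have $\tau\geq(D-C)/(1-C)$. Since $\mu_0\nu\leq0$, replacing $\tau$ by this lower bound does not decrease $F$. The numerator in $F$ then has the form $A-A'D$ with $A,A'\geq0$. So, with $\mu_0$ and $\nu$ held fixed, the resulting expression is convex in $D\in[C,1]$. Evaluating it at the two endpoints gives $F\leq\max\{F_1,F_2\}$, where
$$F_1=\mu_0+\frac{\mu_0^2+J^2}{2(1+C)}+\frac\kappa4\,y(1+C),\qquad F_2=\mu_0+\frac{(\mu_0+\nu)^2}4+\frac\kappa2\,y.$$
We show that $F_1<0$ and $\mu_0+J\leq0.304$ by considering two ranges of $\sigma$.
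\begin{itemize}
\item Suppose that $\sigma\leq\pi/3$. Then $y\leq2/3$, $1/2\leq C\leq0.708$ and $\sigma t\geq0.6$, so $p_1\leq0.29$ by \eqref{eq:p1}. The derivative $d\sigma/dy=1/(2t(1+t^2))$ increases with $y$. Thus $\sigma$ is convex in $y$, and $\sigma\leq\pi/4+\pi y/8$. Hence $J\leq0.228+0.114\,y\leq0.304$. By \eqref{eq:mu0},
$$F_1\leq-0.027-0.277\,y+\frac{(0.027+0.277\,y)^2+(0.228+0.114\,y)^2}3+0.235\,y.$$
This bound is convex in $y$, and it is less than $-0.009$ at both $y=0$ and $y=2/3$.

\item Suppose that $\sigma\geq\pi/3$, so $C\leq1/2$. The Taylor coefficients of $\arcsin$ are non-negative and sum to $\pi/2$. So $p(\sigma)=\frac m2(\frac\pi2-\arcsin C)/(1-C)$ has non-negative Taylor coefficients in $C$, and it is convex in $C$. Its values at $C=0$ and $C=1/2$ give $\mu_0\leq-0.43+0.38\,C$. Next, $J\leq\frac m2(\frac\pi2-C)\leq0.57-0.36\,C$, and so $\mu_0+J\leq0.15$. Finally,
$$y(1+C)=4-2(1-C)-\frac1{1-C}\leq4-2\sqrt2.$$
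Combining these bounds,
$$F_1\leq-0.43+0.38\,C+\frac{(0.43-0.38\,C)^2+(0.57-0.36\,C)^2}{2(1+C)}+0.162.$$
This bound is convex in $C$, and it is less than $-0.008$ at both $C=0$ and $C=1/2$.
\end{itemize}
It remains to bound $F_2$. If $\mu_0+\nu\geq0$, then $(\mu_0+\nu)^2\leq0.304^2$. Otherwise $(\mu_0+\nu)^2\leq\mu_0^2$, and we replace $\mu_0$ by the bound in \eqref{eq:mu0}, whose absolute value is at most $0.304$. In both cases,
$$F_2\leq-0.027-0.277\,y+0.304^2/4+0.275\,y<0.$$
Thus $F<0$ in Case 2 as well.
\end{proof}

We are now ready to prove our main result.

\begin{theorem}\label{thm:upper}
For any $d$ and any $k\leq n/2$, the {\sc Triangular} mechanism is strategyproof-in-expectation and has approximation ratio at most $1+\frac{40}{29\pi}<1.44$, even with respect to the unconstrained optimum.
\end{theorem}

\begin{proof}
We have already established strategyproofness. Let $r_i=\|x_i\|$ and $\Gamma_{ij}=r_i+r_j-\|x_i-x_j\|$. For $r_i>0$, define $B_i\geq0$ by $f(x_i)=f(0)+r_iB_i$. For $r_i=0$, set $B_i=0$ and $\alpha_{ij}=0$ for all $j$. In both cases,
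\begin{equation}\label{eq:gamma}
\sum_j\Gamma_{ij}=n\,r_i(1-B_i).
\end{equation}
The unconstrained optimum is $nk\,f(0)$. If $P_i$ is the probability that agent $i$ is selected, Lemma~\ref{lem:prob} gives
\begin{equation}\label{eq:cost}
\E[\SC]=n\sum_iP_i\,f(x_i)\leq nk\,f(0)+\frac{4k}{\pi n}\sum_{i,j}r_iB_i\alpha_{ij}.
\end{equation}

The origin minimizes the convex function $f$, so $0$ is a subgradient of $f$ there. This means that there are vectors $v_i$ with $\sum_iv_i=0$, $\|v_i\|\leq1$, and $v_i=x_i/r_i$ whenever $r_i>0$. Let $\rho_{ij}=\langle v_i,v_j\rangle$, and note that $\sum_j(1+\rho_{ij})=n$.

Inequality \eqref{eq:triangle} holds for every ordered pair $(i,j)$, with the values $r_i,r_j,\alpha_{ij},\alpha_{ji},\Gamma_{ij},\rho_{ij},B_i,B_j$. If $x_i$ and $x_j$ are both non-zero, this follows from Lemma~\ref{lem:triangle} by continuity, using isosceles triangles when $x_i=x_j$. If one of them is zero, we read the last term as $0$; the left-hand side is then $0$ and the right-hand side is non-negative.

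The kernel in the last term is positive semidefinite, as
$$\sum_{i,j}\rho_{ij}\frac{r_ir_j}{r_i+r_j}=\int_0^\infty\Big\|\sum_ir_ie^{-sr_i}v_i\Big\|^2ds\geq0.$$
Summing \eqref{eq:triangle} over all ordered pairs and using \eqref{eq:gamma}, we therefore obtain
$$2m\sum_{i,j}r_iB_i\alpha_{ij}\leq2n\sum_ir_i\Big(B_i(1-B_i)+\big(B_i-\tfrac12\big)^2\Big)=\frac n2\sum_ir_i=\frac{n^2}2f(0).$$
By \eqref{eq:cost}, the expected social cost is at most $\big(1+\frac1{\pi m}\big)\,nk\,f(0)$, where $m=29/40$.
\end{proof}

This analysis loses little. Fix $k$ and $\varepsilon\in(0,1)$. Put $\lfloor\varepsilon n\rfloor$ agents at different standard basis vectors of $\R^n$ and the others at the origin. As $n$ grows, about half of the former are ranked on each side of the origin, so they receive a fraction $\varepsilon^2+o(1)$ of the facilities in expectation. The ratio of {\sc Triangular} on these instances tends to $1+\varepsilon(1-(2-\sqrt2)\varepsilon)$. For $\varepsilon=(2+\sqrt2)/4$, this equals $(10+\sqrt2)/8\approx1.427$.

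\section{A Lower Bound for Randomized Mechanisms}\label{sec:lower}
We finally show that no mechanism can do much better in high dimensions when $k$ is small compared to $n$. The idea is that agents who move to the center cannot be rewarded with much probability, since otherwise they would pretend to be there.

\begin{theorem}\label{thm:lower}
For $d\geq n>k$, every strategyproof-in-expectation mechanism has approximation ratio at least $\sqrt2-\frac{7k}{n-k}$.
\end{theorem}

\begin{proof}
For a set $T$ of agents, let $I_T$ be the instance in which the agents of $T$ are at the origin and every other agent $i$ is at the basis vector $e_i$. Let $P(T)$ be the expected number of facilities at the origin in $I_T$, so that $P(\varnothing)=0$.

Suppose that $|T|<k$. Some agent $i\notin T$ is selected in $I_T$ with probability $q\leq k/(n-k)$. Let $T'=T\cup\{i\}$. Since $i$ cannot gain by reporting the origin,
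$$P(T)+\sqrt2\,\big(k-P(T)-q\big)\leq P(T')+\sqrt2\,\big(k-P(T')\big),$$
which is equivalent to
\begin{equation}\label{eq:step}
P(T')\leq P(T)+(2+\sqrt2)\,q.
\end{equation}
After $k$ such steps, we reach a set $T$ of size $k$ with $P(T)\leq(2+\sqrt2)k^2/(n-k)$.

In $I_T$, the solution $T$ has social cost $k(n-k)$. Each facility that is not at the origin contributes at least $\sqrt2\,(n-k-1)$ to the social cost. The approximation ratio is therefore at least
$$\sqrt2\,\Big(1-\frac1{n-k}\Big)\Big(1-\frac{(2+\sqrt2)k}{n-k}\Big)\geq\sqrt2-\frac{7k}{n-k},$$
as claimed.
\end{proof}

This proof has two further consequences. First, concavity cannot simply be dropped from Theorem~\ref{thm:sp}. For $k=1$ and odd $n$, always selecting the median rank gives $q=1/n$ in $I_\varnothing$ and $P(\{i\})=\Theta(1/\sqrt n)$, which violates \eqref{eq:step} for large $n$. Second, the choice of norm matters. Under the $\ell_1$ norm the basis vectors are at distance $2$ from each other, and the same argument gives a lower bound of $2-O(k/n)$.

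\section{Conclusion and Open Problems}\label{sec:open}
We showed that symmetric concave lotteries over the ranks along a random direction are strategyproof-in-expectation in every Euclidean space. For the sum-variant with any fixed $k$ and $n\geq2k$ agents, this places the best dimension-free approximation ratio between $\sqrt2$ and $1.44$. The exact value remains open, and the example at the end of Section~\ref{sec:ratio} shows that {\sc Triangular} itself does not achieve $\sqrt2$. It would also be useful to have sharper bounds in the plane, and to analyze the range $k>n/2$, where Theorem~\ref{thm:sp} still applies to trapezoidal weights. Our proof of truthfulness relies on costs being additive over the facilities, so it does not cover the max-variant of \citet{DLV24}, in which an agent pays its distance to the farthest facility. Finally, for the unconstrained problem, one can ask whether mixing {\sc Triangular} with a median-based mechanism gives a dimension-free ratio below $\sqrt2$.

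\end{document}
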